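# THE COST OF PERFORMING WORK ON DEMAND IN THE PRESENCE OF CRASHES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequence of units of work is to be performed in order by $t$ synchronous, crash-prone processes. A process can perform a unit only when its environment offers it a turn, and it must eventually use every turn. We determine the least worst-case effort (messages plus units performed, counting repetitions) with which a deterministic protocol tolerating $t-1$ crashes can get through $n\ge t\log^3 t$ units. It is $\Theta(n(1+\log t/\log(n/t)))$. The lower bound allows unlimited time, memory and message length, and needs only $t/8$ crashes; it uses idle periods of unbounded length between turns. The same trade-off governs deterministic on-demand leader election: with $u\ge\log^4t$ messages allowed per crash, $\Theta(1+\log t/\log u)$ messages per request are necessary and sufficient. We also emulate any deterministic shared object with $O(\log t/\log\log t)$ amortized messages per operation, provided that each crash may cost polylogarithmically many messages and undo polylogarithmically many operations. For a counter this is optimal among deterministic emulations.

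**Key words.** fault-tolerance, work, lower bounds, leader election, shared-memory emulation

## 1. Introduction

A service that survives crashes cannot be kept at a fixed address. Consider a long computation run on borrowed workstations, a setting that motivated the study of fault-tolerant work by Dwork, Halpern and Waarts [7]. A machine becomes free at a time chosen by its owner, and must then find out how far the computation has got. The machine that used to keep this record may have crashed since it was last consulted. Either the others are told where the record has moved, or they must look for it. This paper determines how the cost of looking depends on the cost of telling.

Formally, there are $t\ge4$ deterministic processes, numbered $0$ through $t-1$, that know $t$ and the round number. In each round a process may receive a *request* from the environment, perform a unit of work, send messages to any processes, and receive the messages sent to it in that round, in this order. It may crash at any point. If it crashes while sending, an arbitrary subset of its messages is sent. At least one process survives, and a process that has not yet crashed is *live*.

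A process receives a new request only after answering its previous one. Unless it crashes, it must eventually answer, whether or not other requests arrive. It answers by performing exactly one unit of work, and it performs no work otherwise. Units are numbered $1,2,\dots$ and may be repeated, but unit $x+1$ may be performed only after some process has performed unit $x$. The *progress* of an execution is the highest unit performed, and its *effort* is the number of messages sent plus the number of units performed. A protocol's *effort for $n$ units* is the supremum of the effort over executions with progress at most $n$. As in [7], waiting is free. Logarithms are to base 2.

One simple solution is to announce every unit to everybody, at a cost of about $t$ messages per unit. Another is to let the lowest-numbered live process keep the count, with occasional checkpoints. A request then costs $O(1)$ messages, but every process must discover every change of coordinator, and the effort is $O(n+t^2)$. When $n$ is close to $t$, both solutions spend about $t$ messages per unit.

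Our first result is a protocol with a parameter $B\ge2$. With $L=\lceil\log_Bt\rceil$, it sends $O(L)$ messages per request and $O(BL^3)$ per crash, and repeats $O(BL)$ units per crash, all amortized. Our main result is that this trade-off is essentially forced. For every $n\ge t$, every protocol that tolerates $t/8$ crashes has effort

$$\Omega\!\left(\frac{n\log t}{\log((n/t)\log t)}\right).$$

The two bounds match for $n\ge t\log^3t$. At $n=t\log^3 t$, for example, the optimal effort per unit is $\Theta(\log t/\log\log t)$. Constant effort per unit is possible exactly when $n\ge t^{1+\Omega(1)}$. The lower bound allows protocols to use long messages and to convey information through timing and silence.

Dwork, Halpern and Waarts ask for a nontrivial message lower bound for work-optimal protocols. In their model the units are independent and everyone starts together, and our bounds do not apply to that model. We do show that merely dropping the simultaneous start forces effort $\Omega(t\log t)$ for $n\ge t$, when $t-1$ processes may crash.

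Our accounting has a limitation that should be kept in mind. Requests may be arbitrarily far apart, so a protocol that sends heartbeats forever has infinite cost. The lower bounds concern total communication, and do not restrict its rate per round.

The results extend to two standard services, naming the current leader and emulating shared memory. It is remarked in [7] that the known emulators seem to need an overhead at least linear in $t$. Such overhead is unavoidable if no completed write may be lost. If a crash may undo a few operations, as is acceptable for repeatable work, the overhead falls to $O(\log t/\log\log t)$ per operation plus a polylogarithmic cost per crash.

### 1.1. Related Work

Protocol $\mathcal C$ of [7] performs $n$ independent units with effort $O(n+t\log t)$. We borrow its nested groups, its round-robin reports, and its idea of treating failure detection as more work. Later papers on that problem, now called Do-All, mostly charge for idle steps or rounds as well [3, 5, 8, 10].

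Linear communication is known for crash-tolerant agreement [4, 10]. Superlinear message lower bounds for crashes are known when time is restricted [6]. We know of no earlier trade-off like ours for a synchronous complete network with known identifiers and unrestricted time and messages.

The closest result is due to Wattenhofer and Widmayer [17]. They show that if each of $t$ failure-free processes increments a counter once, then some process handles $\Omega(\log t/\log\log t)$ messages, and they match this with a tree. We use their observation that consecutive operations must involve a common process, which also underlies match-making [14]. Their bound concerns the busiest process; without failures the total can be $O(t)$. Ours concerns the total, so we must show that a protocol cannot cheaply learn to avoid its crashed bottlenecks. The shape of our trade-off, and the use of geometrically separated scales, recall the cell-probe bounds of Fredman and Saks [9].

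Lower bounds on peer-to-peer lookups usually limit the number of links per node [1, 12]. With full tables, one hop suffices if every membership change is disseminated [11]. Our leader bound limits only the communication spent per crash. Liben-Nowell, Balakrishnan and Karger [13] prove a logarithmic lower bound on the maintenance needed to stay connected under churn, similar in spirit to Theorem 3.7.

Fault-tolerant emulation of shared memory goes back to Attiya, Bar-Noy and Dolev [2]; see [15] for recent asynchronous lower bounds. Undoing operations after a crash is the idea behind optimistic recovery [16].

## 2. A Protocol with Effort $O((n+t)L+tBL^3)$

We arrange the processes in a $B$-ary hierarchy of groups. The lowest-numbered live member of a group is its *head*. A request climbs from head to head until it reaches the head of the whole system, which keeps the count of completed units. Every other group remembers how many processes at the start of its parent group have crashed. Thus each group maintains one increasing counter, and the main task is to let that counter survive changes of head.

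### 2.1. Description of the Algorithm

Fix an integer $B$ with $2\le B\le t$, and let $L=\lceil\log_Bt\rceil$. Write $[x]_j=B^j\lfloor x/B^j\rfloor$. The level-$j$ group of process $a$ is $G^a_j=\{p<t:[p]_j=[a]_j\}$. So $G^a_0=\{a\}$, and $G^a_L$ contains everyone.

Process $a$ holds values $v_a[0],\dots,v_a[L]$, initially zero. Their intended meaning is as follows.

- **(V1)** For $h<L$, the first $v_a[h]$ members of $G^a_{h+1}$ have crashed.
- **(V2)** Units $1,\dots,v_a[L]$ have been performed.

Time is divided into *beats* of four rounds. A *call* is sent in the first round of a beat and served in the other three. Live processes always reply to "Are you alive?", and a process may send messages to itself.

```
Climb (process p)
  a := p;  h := 0
  in each beat, call a at level h; if the answer is
     missing:             the climb fails
     "again":             keep a and h
     a process c (h < L): a := c;  h := h+1
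     a number x (h = L):  perform unit x+1, acknowledge, and stop

Serve(h), for h < L (process a)
  round 2: send "Are you alive?" to c := [a]_{h+1} + v_a[h]
  round 4: if c replied in round 3, answer c
           otherwise run Advance(h) and answer "again"

Serve(L) (process a)
  round 2: answer v_a[L]
  round 4: if the caller acknowledged in round 3, run Advance(L)

Advance(h) (process a, in one round)
  x := v_a[h]
  for j = 1,...,h:
     b := [a]_j + (x mod B^j)
     if a < b < t, send the checkpoint (h, [x]_j) to b
  v_a[h] := x+1

On receiving (h, y) (process b):  v_b[h] := max(v_b[h], y)
```

*Figure 1. Code for Protocol $\mathcal E$.*

Checkpoints carry the rounded value $[x]_j$. The rounding ensures that a later member of a group never holds a larger value than an earlier one.

It remains to schedule the climbs. Beats are grouped into *slots* of $4BL^2t$ beats, and slot $i$ belongs to process $i\bmod t$. In each beat a process serves one of the calls it receives and ignores the rest. It prefers the owner of the slot, and otherwise takes the lowest-numbered caller.

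A process that receives a request starts an *early* climb at the next beat. If the request is still unanswered when one of its own slots begins, it abandons any climb in progress and makes *scheduled* climbs until one succeeds.

### 2.2. Analysis and Proof of Correctness

At a level $h<L$, a *step* is an execution of Advance$(h)$. At level $L$, it is an execution of Serve$(L)$. The *number* of a step by $a$ is the value $v_a[h]$ when it begins. A step is *complete* if it increments this value. An incomplete step sends some subset of its checkpoints, possibly none.

**Lemma 2.1.** *(V1) and (V2) always hold, and units are performed in a legal order. If $a$ serves a call at level $h$, then all earlier members of $G^a_h$ crashed before that beat.*

*Proof.* We use induction on time. A value below level $L$ is incremented only when the next process in the parent group has failed to reply. That process exists, since $a$ is live and (V1) gives $c\le a$. The value at level $L$ is incremented only when the next unit has been acknowledged. A checkpoint carries at most its sender's value, and goes to a member of the same group. This proves (V1) and (V2), and hence legality.

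The last claim is trivial at level 0. At a higher level, the process called was named in an earlier beat by Serve$(h-1)$, so the claim follows from (V1). ∎

For the next two lemmas, fix a level $h$ and a group $C$ at that level. All values and steps refer to this level and group. By Lemma 2.1, steps are taken one at a time, by a nondecreasing sequence of processes.

**Lemma 2.2.** *Between steps the following hold.*

*(a) If a live $a\in C$ holds $v$ and $1\le j\le h$, then every live $p\in G^a_j$ with $p\bmod B^j<v\bmod B^j$ holds at least $[v]_j$.*

*(b) If $p<p'$ are live members of $C$, then $p$ holds at least as large a value as $p'$.*

*Proof.* Both statements hold initially, and crashes preserve them. Consider a step with number $x$ by the head $b$.

Suppose that $b$ increments its value. This preserves (b). If $B^j$ divides $x+1$, then (a) for $b$ and $j$ is vacuous. Otherwise the only new process to check is $[b]_j+(x\bmod B^j)$. If it exists, it has crashed, or is $b$, or has just been sent $[x]_j=[x+1]_j$.

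Next suppose that $a>b$ adopts $v=[x]_k$, sent in iteration $k$ of the loop. For $j\le k$, (a) for $a$ is vacuous. For $j>k$ we have $G^a_j=G^b_j$, $[v]_j=[x]_j$, and $v\bmod B^j\le x\bmod B^j$. So (a) for $a$ follows from (a) for $b$ before the step.

Finally, every live $p<a$ in $C$ satisfies $p\ge b$. It therefore lies in $G^b_k$, and $p\bmod B^k<a\bmod B^k=x\bmod B^k$. By (a) for $b$, it holds at least $[x]_k$. This gives (b). ∎

A complete step with number $y$ is *standing* until a later step with number at most $y$ begins. That later step *cancels* it.

**Lemma 2.3.** *Suppose that $f_C$ members of $C$ have crashed, and that $V$ is the largest value held so far. Then at most $2Bhf_C$ steps have been cancelled, and at most $V+2Bhf_C$ steps are complete.*

*Proof.* By Lemma 2.2(b), no live member holds more than $x+1$ after a complete step with number $x$, or more than $x$ after an incomplete one. It follows by induction that the standing steps always have numbers $0,\dots,v-1$ for some $v\le V$, one each, and were taken in that order. So it suffices to count cancellations.

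No process cancels its own complete steps. If a step by $a$ is cancelled by $b>a$, charge it to the largest group $D'$ that contains $b$ but not $a$. Let $D'$ have level $j-1$. Its parent $D$ has level $j\le h$ and contains both processes.

Fix $D'$, and consider the moment just before a member of $D'$ first takes a step. Every step ever charged to $D'$ is standing at this moment. Let the standing steps have numbers $0,\dots,v-1$, and suppose that step $y$ is charged to $D'$ and cancelled by $b$. The standing steps $y,\dots,v-1$ were all taken by members of $D$ that precede $D'$.

We claim that $y>v-2B^j$. Otherwise put $z=[y]_j+B^j$, so that $y<z$ and $z+B^j\le v$. The standing step with number $z+(b\bmod B^j)$ was complete and was taken in $D$, so it sent $z$ to $b$. Then $b$ cannot begin a step with number at most $y$, a contradiction. Hence at most $2B^j$ steps are charged to $D'$.

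A charged group is not the first level-$(j-1)$ group in $C$, and all members of $C$ before it have crashed. There are therefore at most $f_C/B^{j-1}$ charged groups at that level. Summing over $j=1,\dots,h$ gives $2Bhf_C$. ∎

**Lemma 2.4.** *In an execution with $f$ crashes, at most $2BL^2f$ steps are taken below level $L$, and at most $f$ steps at level $L$ are incomplete.*

*Proof.* For a group $C$ at level $h<L$, (V1) bounds $V$ by the number of crashes in the parent of $C$. At most $f_C$ of its steps are incomplete. A parent has at most $B$ children, so Lemma 2.3 bounds the number of steps at level $h$ by $Bf+(2Bh+1)f\le2BLf$. There are $L$ such levels.

At level $L$ there is at most one step per beat. It is complete unless the head or the caller crashes in that beat. ∎

**Theorem 2.5.** *In every execution of Protocol $\mathcal E$ with $m$ requests, $f<t$ crashes and progress $N$,*

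*(a) at most $N+(2BL+1)f$ units are performed;*

*(b) $O(mL+fBL^3)$ messages are sent, each of $O(\log(N+t))$ bits;*

*(c) every request at a process that does not crash is answered within $O(BL^2t^2)$ rounds;*

*(d) the requests that overlap neither a crash nor another request take $O(mL+fBL^2)$ rounds in total.*

*Proof.* Each unit performed belongs to its own step at level $L$. Part (a) follows from (V2) and Lemmas 2.3 and 2.4.

Every process called during a climb is either the climber or has replied to "Are you alive?" during that climb. The owner of a slot is never ignored. So a scheduled climb fails only if some process crashes during it.

A climb makes at most $L+1$ calls that are not answered "again", and each "again" comes from a different step below level $L$. The owner of a slot therefore needs at most $(L+1)t+2BL^2(t-1)<4BL^2t$ beats, and finishes within the slot. This proves (c).

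Scheduled climbs are thus disjoint in time, and at most $f$ of them fail. There are at most $2m+f$ climbs, and hence at most

$$(L+1)(2m+f)+2BL^2f$$

calls. Apart from checkpoints, a call costs at most four messages. Advance is run at most $m+2BL^2f$ times, and sends at most $L$ checkpoints each time. This proves (b).

For a request as in (d), every call is answered. Its process therefore makes a call in every beat until it finishes, and the bound on calls proves (d). ∎

The number of requests exceeds the number of units performed by at most $t$. So the effort for $n$ units is $O((n+t)L+tBL^2+tBL^3)=O((n+t)L+tBL^3)$.

**Corollary 2.6.** *For $n\ge t\log^3t$, there is a protocol tolerating $t-1$ crashes whose effort for $n$ units is $O(n(1+\log t/\log(n/t)))$. It performs at most $n+O(t(n/t)^{2/3})$ units.*

*Proof.* Take $B=\min\{t,\lfloor(n/t)^{1/3}\rfloor\}$. Then $L=O(1+\log t/\log(n/t))$. Also $L\le\lceil\log t\rceil\le2(n/t)^{1/3}$, so $BL^2\le4n/t$. ∎

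## 3. A Matching Lower Bound

Requests can cooperate only if they reach common processes. If they do so in few messages, then at some point many routes must converge sharply on a small set. The adversary crashes that set. Later requests keep sending messages to it until the protocol has informed many of the processes on the routes leading there. The adversary maintains many such crashed sets at once, and replaces each one when the protocol has paid to repair it.

### 3.1. Description of the Adversary

Until Theorem 3.5, the meaning of a request plays no role. Fix any deterministic protocol that answers requests in the presence of up to $t/8$ crashes. Fix integers $n\ge t$ and $q\ge2$ such that

$$\Gamma=400q^3n/t\qquad\text{satisfies}\qquad\Gamma^{8q+1}\le t.\tag{1}$$

A finite execution $\sigma$ is *quiet* if no request is pending and, in the absence of further requests and crashes, no further message is sent. After a quiet execution, a process sends nothing until it receives a message or a request. In particular, crashes leave the execution quiet.

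Let $\sigma$ be quiet, let $p$ be live, and let $\tau$ be a later round. The *solo run* $(\sigma,p,\tau)$ continues $\sigma$ with a request at $p$ in round $\tau$, and with no other requests or crashes. Its *footprint* consists of $p$ and the live processes to which messages are sent in this continuation.

The adversary maintains a quiet execution $\sigma$ and an infinite set $T$ of future rounds, which only shrinks. At the start, and after each request, it waits until the execution is quiet. If this never happens, infinitely many messages are sent and it has nothing more to do.

Let $R$ and $M$ be the numbers of requests and messages so far. While $R+M<nq$, the adversary acts according to the following cases.

**Case 1.** Some solo run $(\sigma,p,\tau)$ with $\tau\in T$ sends at least $q$ messages. The adversary follows that run. We call this a *costly move*.

Otherwise every such footprint has at most $q$ members. There are finitely many ways to assign footprints to processes. The adversary therefore shrinks $T$ to an infinite set on which the footprint $F(p)$ of each live $p$ does not depend on $\tau$. This removes any advantage that the protocol could draw from the clock.

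The *weight* of a live process is the number of $p$ for which it lies in $F(p)$. The weights sum to at most $qt$. Consider the $8q$ intervals $[\Gamma^j,\Gamma^{j+1})$ for $0\le j<8q$. A footprint has weights in at most $q$ of them. So for some interval $[\theta,\theta\Gamma)$, at most $t/8$ of the sets $F(p)$ contain a process whose weight lies in it.

Call a live process *light*, *medium* or *heavy* according as its weight is below, in or above this interval. The set $S$ of heavy processes satisfies

$$|S|\le\frac{qt}{\theta\Gamma}\le\frac t8.\tag{2}$$

Let $Y$ be the set of live $p$ with $F(p)\cap S=\emptyset$.

**Case 2.** $|Y|\ge t/4$. For $p\in Y$, fewer than $q\Gamma^{8q}$ processes have footprints meeting $F(p)$. By (1), $q^2\Gamma^{8q}\le t/4$. So the adversary can greedily choose $q$ members of $Y$ with pairwise disjoint footprints. It gives them one request each, one after another, at rounds of $T$. We call this a *blind move*.

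**Case 3.** $|Y|<t/4$. The adversary crashes all of $S$. We call $S$ a *funnel*.

An *event* is a message, a request or a crash. Put $\Lambda=\Gamma/(8q)$. A funnel $S$ is *fresh* as long as at most $\Lambda|S|$ events have occurred since its members were crashed. After that it is *stale*.

### 3.2. Analysis of the Adversary

**Lemma 3.1.** *Let $\sigma'$ be a quiet extension of a quiet execution $\sigma$. Let $U$ be the set of processes, live after $\sigma$, that crash or receive a request or message between $\sigma$ and $\sigma'$. Let $p\notin U$ be live, and let $\tau$ be later than $\sigma'$.*

*Then the solo runs $(\sigma,p,\tau)$ and $(\sigma',p,\tau)$ send the same messages from round $\tau$ up to and including the first round in which a message is addressed to $U$. If there is no such round, $p$ gives the same answer in both.*

*Proof.* A live process outside $U$ has the same local history at the start of round $\tau$ in both runs, since it has received nothing since $\sigma$. A member of $U$ is silent in both runs from round $\tau$ until it receives a message, since both executions are quiet. Processes crashed in $\sigma$ are silent in both. The claim follows by induction on rounds. ∎

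In particular, each request of a blind move behaves exactly as in its solo run from the execution at which the move began. The earlier requests of the move affect only their own footprints.

**Lemma 3.2.** *Suppose that fewer than $t/10$ processes have crashed and Case 3 applies. Then $S\ne\emptyset$, and fewer than $4q$ existing funnels are fresh.*

*Proof.* If $S$ were empty, $Y$ would contain all live processes, and Case 2 would apply.

Consider a fresh funnel $S_0$. Let $\sigma_0$ be the execution just before it was crashed, and use the footprints, the weights and the threshold $\theta_0$ of that moment. Let $Z$ consist of the processes $p\notin S_0$, then live, whose footprint meets $S_0$ and contains no medium process. By the condition of Case 3, the choice of $\theta_0$, and (2),

$$|Z|\ge\frac{7t}8-\frac t4-\frac t8-\frac t8=\frac{3t}8.$$

Since $\sigma_0$, at most $\Lambda|S_0|$ light processes have crashed or received a request or message. Each lies in fewer than $\theta_0$ footprints. By (2), they lie in the footprints of at most $\theta_0\Lambda|S_0|\le t/8$ processes.

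This leaves at least $t/4$ processes $p\in Z$ whose footprint consists of members of $S_0$ and of light processes that have not been affected. Each such $p$ is itself light and unaffected, and so is still live. Fix $\tau$ in the current set $T$, which is contained in all earlier ones. By Lemma 3.1, the current solo run $(\sigma,p,\tau)$ still sends a message to $S_0$.

Funnels are pairwise disjoint, since each is live just before it is crashed. So every fresh funnel accounts for at least $t/4$ different messages in the solo runs at round $\tau$. As Case 1 does not apply, these runs contain fewer than $qt$ messages altogether. ∎

**Lemma 3.3.** *Fewer than $t/10$ processes ever crash.*

*Proof.* Assume this up to some application of Case 3, and let $f$ be the number of crashes just after it. By Lemma 3.2, at most $4q$ funnels have been fresh at any one time. By (2), those that are fresh now contain at most $4q^2t/\Gamma$ processes.

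For each stale funnel $S_0$, more than $\Lambda|S_0|$ events occurred while it was fresh. There have been fewer than $nq+f$ events, and each is counted for at most $4q$ funnels. Thus

$$f\le\frac{4q(nq+f)}{\Lambda}+\frac{4q^2t}{\Gamma}
=\frac{32q^3n+32q^2f+4q^2t}{\Gamma}\le0.09\,t+0.08\,f.$$

Hence $f<t/10$. ∎

**Lemma 3.4.** *Under (1), the adversary produces an execution with at most $n$ moves, fewer than $t/10$ crashes, and $R+M\ge nq$. Its requests do not overlap, and all are answered.*

*Proof.* Each move adds at least $q$ to $R+M$. Each application of Case 3 crashes a new process, so there are finitely many of them. The adversary therefore either reaches $R+M\ge nq$ within $n$ moves, or waits forever while $M$ grows without bound. Processes crash only when no request is pending. ∎

Define

$$q(n,t)=\left\lfloor\frac{\log t}{9\log\bigl(400(n/t)\log^3t\bigr)}\right\rfloor .$$

If $q=q(n,t)\ge2$, then (1) holds, because $q\le\log t$ and $8q+1\le9q$.

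**Theorem 3.5.** *For $n\ge t$, every deterministic protocol that tolerates $t/8$ crashes has effort at least $n\cdot\max\{1,q(n,t)\}$ for $n$ units.*

*Proof.* Any $n$ answered requests give effort at least $n$ and progress at most $n$. So suppose that $q(n,t)\ge2$, and take the execution of Lemma 3.4.

If the progress is $N$ when a move begins, then every solo run from that point performs a unit numbered at most $N+1$. A move of either kind therefore increases the progress by at most one. The final progress is at most $n$, and the effort is $R+M\ge n\,q(n,t)$. ∎

**Corollary 3.6.** *For $n\ge t\log^3t$, the optimal effort for $n$ units, among deterministic protocols tolerating $t-1$ crashes, is $\Theta(n(1+\log t/\log(n/t)))$.*

*Proof.* In this range $\log(400(n/t)\log^3t)=O(\log(n/t))$. Apply Theorem 3.5 and Corollary 2.6. ∎

### 3.3. Crashing All but One Process

When nearly everyone may crash, finding any live process is already expensive. This also affects the problem of [7] if its start is *staggered*. By this we mean the following variant. There are $n$ independent units, and any process may work at any time, except that no work may be done in an execution without requests. A request may be answered only when all $n$ units have been performed.

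**Theorem 3.7.** *Let $n\ge t$. Every deterministic protocol that tolerates $t-1$ crashes has effort $\Omega(t\log t)$ for $n$ units, both in our problem and in the problem of [7] with a staggered start.*

*Proof.* Wait, without requests or crashes, until the execution is quiet. If it never is, the effort is infinite.

For a process $p$ and a later round $\tau$, consider the run in which everyone else crashes and $p$ receives a request in round $\tau$. In our problem, $p$ also receives a new request whenever it answers one. In either problem $p$ performs at least $n$ units.

List the first $\lfloor t/2\rfloor$ actions of $p$ in this run, recording each as a unit of work or as the recipient of a message. There are finitely many possible lists. So there is an infinite set $T$ of rounds on which the list of every $p$ is independent of $\tau$.

Return to the quiet execution, and order the processes uniformly at random. Start the first $t-1$ of them one after another, at rounds of $T$. Crash each one just before it first sends to another live process, or at the end of its list if that comes earlier. No process hears from another, so each follows its list. In our problem the progress is at most $t/2\le n$.

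When $k$ other processes remain, they form a uniformly random $k$-subset of the other $t-1$. With probability at least $1/2$, none of them occurs among the first $\lfloor(t-1)/(2k)\rfloor$ actions. The expected effort is therefore at least

$$\frac12\sum_{k=1}^{t-1}\left\lfloor\frac{t-1}{2k}\right\rfloor=\Omega(t\log t),$$

and some ordering attains this value. ∎

## 4. Application to Leader Election and Shared Memory

In *on-demand leader election*, a request is answered with the name of a process, subject to two conditions.

1. The process named was live when the request was issued.
2. If two answers name different processes, then one of those processes has crashed by the time the later answer is given.

**Theorem 4.1.** *For deterministic on-demand leader election the following hold.*

*(a) For every $2\le B\le t$, some protocol tolerates $t-1$ crashes and sends $O(mL+fBL^3)$ messages for $m$ requests and $f$ crashes.*

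*(b) Let $m\ge t\ge8$. Every protocol that tolerates $t/8$ crashes sends at least $\max\{m-1,\,(q(m,t)-1)m\}$ messages in some execution with at most $m$ requests.*

*(c) Let $t$ be sufficiently large and $u\ge\log^4t$. The least $\alpha$ for which some protocol tolerates $t-1$ crashes and always sends at most $\alpha m+uf$ messages is $\Theta(1+\log t/\log u)$.*

*Proof.* For (a), run Protocol $\mathcal E$, but stop each climb on reaching level $L$ and name the process reached. That process has just replied to a message, and by (V1) all lower-numbered processes have crashed. This gives both conditions. The bounds of Theorem 2.5(b)–(d) are unaffected.

For (b), first consider executions without crashes, in which all answers name the same process $\ell$. Give each request after the first to some $p\ne\ell$ at a quiet moment. It must cause a message, since otherwise $p$ would also name $\ell$ if $\ell$ had just crashed. This gives $m-1$ messages.

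Now suppose that $q(m,t)\ge2$, and apply Lemma 3.4 with $n=m$. A solo run must name a member of its footprint. Otherwise the process named either has crashed or could be crashed just before the request without being noticed; one further crash stays within $t/8$. A blind move would thus name different processes, all still live, which is forbidden. So all moves are costly, $R\le m$, and $M\ge(q(m,t)-1)m$.

For the upper bound in (c), take $B=\min\{t,\lfloor u^{1/8}\rfloor\}$. Then $L=O(1+\log t/\log u)$ and $BL^3=O(u^{7/8})$. For the lower bound, take $m=\lceil ut\rceil$. The argument without crashes gives $\alpha\ge1/2$. Since $uf\le m$, part (b) gives $\alpha\ge q(m,t)-2$. ∎

We next emulate a deterministic sequential object, such as an entire shared memory, with operations as requests. An emulation has *rollback $\rho$* if each execution can be assigned a *log* that changes in only two ways: a pending operation is appended, at most once, or a suffix is deleted. Every answered operation must have been appended. It must return the result that the object gives for it when the log at the moment of appending is executed. By the time $f$ processes have crashed, at most $\rho f$ entries may have been deleted.

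With rollback 0 and up to $t-1$ crashes, a write of a new value that overlaps no other operation costs at least $t-1$ messages when nobody has crashed. A process that received nothing during the write could be left as the sole survivor. It could not tell whether the others had crashed before the write or after it.

**Theorem 4.2.**

*(a) For every $2\le B\le t$, every deterministic sequential object has a deterministic emulation that tolerates $t-1$ crashes and has rollback $2BL+1$. It sends $O(mL+fBL^3)$ messages, of unrestricted length, for $m$ operations and $f$ crashes.*

*(b) Consider a counter whose operation increments it and returns the new value. Let $n\ge\max\{1,\rho\}\,t$. Every deterministic emulation with rollback $\rho$ that tolerates $t/8$ crashes sends at least $(q(n,t)-2)n$ messages in some execution with at most $2n$ operations.*

*Proof.* For (a), accompany each level-$L$ value $x$ by a list of $x$ operations. A checkpoint carries the appropriate prefix. Instead of performing a unit, the caller applies its operation after the list it receives, returns the result, and includes the operation in its acknowledgment.

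When a level-$L$ step with number $x$ begins, cut the log to $x$ entries. Append the caller's operation when it is applied. We claim that every live process with value $v$ holds the first $v$ entries of the log. By Lemma 2.2(b), a cut never goes below $v$, and increments and checkpoints clearly preserve the claim. So all results are correct.

A deleted entry belongs to a cancelled or an incomplete step. By Lemmas 2.3 and 2.4, there are at most $(2BL+1)f$ of these. The message bound is Theorem 2.5(b).

For (b), we may assume that $q(n,t)\ge2$. In the execution of Lemma 3.4, a solo run returns at most one more than the largest value returned before it. So no value returned exceeds $n$, and the log never has more than $n$ entries. At most $\rho t/10$ entries are deleted. Hence $R\le2n$ and $M\ge(q(n,t)-2)n$. ∎

Taking $B=\lceil\log t\rceil$ gives $O(\log t/\log\log t)$ messages per operation, with $O(\log^4t)$ messages and $O(\log^2t)$ undone operations per crash. Conversely, suppose that both costs per crash are polylogarithmic. Part (b), with $n/t$ a larger polylogarithm, shows that a counter needs $\Omega(\log t/\log\log t)$ messages per operation.

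## 5. Conclusions

We have determined the optimal deterministic effort for performing $n\ge t\log^3t$ ordered units on demand. We have also obtained the corresponding trade-off between the cost of a request and the cost of a crash, for leader election and for shared counters.

Several questions remain. For $n=t$ and $t-1$ crashes, our bounds on effort are $\Omega(t\log t)$ and $O(t\log^3t)$. We have not determined whether randomization helps against an adaptive adversary. Our worst-case response time under contention is polynomial in $t$, and it would be useful to reduce it without sending more messages. Finally, the lower bounds use long idle periods. If consecutive requests are at most a known time apart, the trade-off among messages, response time and repeated work is still to be found.
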